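\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{definition}{\sc Definition}
\newtheorem{example}{\sc Example}
\newenvironment{pf}[1][]{\par\smallskip\noindent{\sc Proof#1.}\ }%
{\hspace*{\fill}$\bullet$\par\medskip}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Identification of Probabilities:\\
An Exact Criterion and One Bit of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner that builds a probabilistic model of its input can keep little of
that input. Vit\'anyi and Chater showed that, with unlimited memory, every
member of a c.e.\ or co-c.e.\ set of computable distributions is almost
surely identified in the limit from i.i.d.\ data. Which classes can be
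identified at all, and how much must be remembered? First, we show that their
theorem holds for arbitrary stationary ergodic sources, on every typical
sequence, for a deterministic learner that has a clock and retains only the
index of its conjecture and one bit. Neither the bit nor the clock can be
removed. Second, we replace enumerability by a necessary and sufficient
condition: some finite, lower semicomputable statistic of the data bounds the
Kolmogorov complexity of the source with probability above one half. Every
ergodic class satisfying it is identified on all typical sequences, and is
identified almost surely with one bit if a read-only random seed is allowed.
For i.i.d.\ classes no seed is needed. Third, we characterize when a measure
for which the data are typical can be found under arbitrary dependence.

Keywords: learning, identification, finite memory, ergodic process,
computable measure, Martin-L\"of randomness, Kolmogorov complexity
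\end{abstract}

\section{Introduction}
Theories of perception and language acquisition often credit the learner with
recovering a probabilistic model from a stream of examples. Vit\'anyi and
Chater \cite{VC17} studied an exact form of this idea. A computable source
emits data forever, the learner conjectures a program after each datum, and it
succeeds if it eventually repeats one correct program. Their main theorem says
that success is almost sure when the data are independent and identically
distributed (i.i.d.) and the source is described in a computably enumerable
(c.e.) or co-c.e.\ set of halting algorithms. They extend this to Markov
chains. For general dependent data they lower the aim to finding some measure
for which the data are typical.

Two questions remain. Enumerability is sufficient, but what is necessary? And
their algorithm keeps a count of everything it has seen, although, as they
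point out, a brain quickly loses its input. Is that record needed?

\subsection{Background: Two obstacles to learning}
The first obstacle is computational. No algorithm identifies all computable
sources, or even all computable coins \cite{BFMS18}. A candidate program that
has not yet answered may be correct and slow, or may never answer. A list of
halting algorithms removes this difficulty by assumption.

The second obstacle is forgetting. To distinguish close biases by counting
heads one needs many digits, and for a dense class no fixed number suffices.
Cover \cite{Co69} found that a learner with a clock can wait for long runs of
heads instead. But this argument rests on independence. Among ergodic sources,
one with few heads may produce far more long runs than one with many.

\subsection{Preview and examples}
Take two ergodic sources in which heads have frequencies $0.4$ and $0.6$, with
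dependence of any range. Choose $m$ widely separated times at random and check
whether all of them show heads. This takes one bit of memory. Whatever the
dependence, the check succeeds with probability about $0.4^m$ for the first
source and $0.6^m$ for the second. Among $2^m$ such checks, probably none
succeeds in the first case and some succeed in the second. Since a random
choice of times works, a fixed choice works, and for computable sources we can
find one. Tests of this kind identify, for example, every stationary hidden
Markov source with rational parameters and an irreducible hidden chain of
unknown finite size.

As for the first obstacle, a learner that finds a program for the source has
in particular found an upper bound on the length of the shortest one. We show
that it need find nothing more. The bound may be as crude as we like, and for
ergodic sources it may fail almost half of the time.

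\section{The formal framework}
We use identification in the limit in the sense of Gold \cite{Go67}. Technical
conventions are collected in Appendices~\ref{app.comp} and~\ref{app.typ}.

\subsection{Preliminaries}
The data form a sequence $X=x_1x_2\ldots$ over $\N=\{0,1,\ldots\}$. Smaller
alphabets are covered by giving the other letters probability $0$. Write
$X_{1:n}=x_1\ldots x_n$, and let the shift $T$ delete the first letter. The
set of sequences beginning with a word $w$ is $[w]$, and $\mu(w)=\mu([w])$.
For a set $U$ of words, $[U]=\bigcup_{w\in U}[w]$. We call a measure
\emph{ergodic} if it is stationary and every $T$-invariant set has measure $0$
or $1$. A probability mass function $p$ is identified with its i.i.d.\
measure, which is ergodic.

A \emph{halting algorithm} for $\mu$ computes every $\mu(w)$ to any requested
precision, and $K(\mu)$ is the length of a shortest one. With $K(w)$ the
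prefix complexity of a word, $X$ is \emph{typical} for a computable $\mu$ if
its deficiency
\[
d_\mu(X)=\sup_n\Big\{\log\frac1{\mu(X_{1:n})}-K(X_{1:n})\Big\}
\]
is finite. The typical sequences have $\mu$-measure one.

A \emph{learner} is a total computable map from words to programs. It
\emph{identifies} $\mu$ on $X$ if its conjectures on the words $X_{1:n}$ are
eventually one fixed halting algorithm for $\mu$.

\begin{definition}\label{def.bit}\rm
A \emph{one-bit learner} consists of a computable sequence of programs
$e_1,e_2,\ldots$ and a total computable rule
\[
(i_n,\beta_n)=\delta(n,i_{n-1},\beta_{n-1},x_n),\qquad
\beta_n\in\{0,1\},\quad (i_0,\beta_0)=(1,0).
\]
Its conjecture at time $n$ is $e_{i_n}$. It identifies $\mu$ on $X$ if the
index $i_n$ is eventually a constant $i$ and $e_i$ is a halting algorithm for
$\mu$. A \emph{seeded} one-bit learner may also consult a read-only infinite
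string of fair random bits, independent of the data.
\end{definition}
Since the index must converge, it cannot serve as a running record. The clock
$n$ is free, and workspace is erased between observations. Learners are
unseeded unless we say otherwise.

\begin{definition}\rm
A \emph{list} is a computable sequence of programs $e_1,e_2,\ldots$ with a
c.e.\ set of \emph{cancelled} positions, such that for every uncancelled $i$
the program $e_i$ is a halting algorithm for a measure $\mu_i$. These measures
form a \emph{listed class}.
\end{definition}
For a c.e.\ set of halting algorithms nothing is cancelled. For a co-c.e.\ set
we write down all programs and cancel those outside the set.

Finally, a \emph{lower semicomputable statistic} is a function
$F(X)=\sup_n f(X_{1:n})$, possibly infinite, where $f$ is a total computable
map from words to $\N$.

\subsection{Related work}
Identification of uniformly computable distributions goes back to Angluin
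\cite{An88}. Following \cite{VC17}, the closest work is by Barmpalias, Fang
and Stephan \cite{BFS18}. They consider measures computably parametrized by an
effectively closed set of binary sequences, where different parameters share
no typical sequence. They prove that a subclass is learnable exactly when its
parameters are. We assume no parametrization. Indeed,
Proposition~\ref{prop.names} shows that learning ergodic sources from data
does not reduce to learning them from their numerical probabilities. The
oracles that learn all computable measures are determined in
\cite{BS17,BFS18}. Leshem \cite{Le26} characterizes the computably testable
properties of a mean from a uniformly computable countable class, and allows
dependence with linear variance growth. None of these results bounds the
memory.

Finite memory with a clock, and the use of rare patterns, are due to Cover
\cite{Co69}. Koplowitz \cite{Ko75} determined the memory needed for finitely
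many coin hypotheses. Hirschler and Cover \cite{HC75} used eight states to
test whether a bias is rational, outside a null set of biases. This is the
closest precursor of Theorem~\ref{th.bit}. These papers concern independent
observations; see also the survey \cite{BOS23}. Tests for ergodic sources with
unlimited memory are treated in \cite{Ry19}.

For computable functions, Freivalds and Wiehagen \cite{FW79} showed that an
upper bound on the least program suffices for identification. Their method is
to discard refuted programs and run the others in parallel. We use it in
Lemma~\ref{lem.cert}. For general measures the surviving programs can
disagree, which Lemma~\ref{lem.switch} overcomes. The threshold $1/2$ is
familiar from probabilistic inference of functions \cite{Pi89}.

\subsection{Results}
Theorem~\ref{th.bit} contains Theorem~1 and Corollary~1 of \cite{VC17}. It
admits all ergodic sources, succeeds on every typical sequence, and keeps one
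bit besides its index. Theorem~\ref{th.opt} shows that this is optimal.
Theorems~\ref{th.erg} and~\ref{th.iid} characterize the identifiable ergodic
and i.i.d.\ classes. Theorem~\ref{th.gen} gives an exact condition for
arbitrary dependent data. The proofs are in Appendix~\ref{app.proofs}.

\section{Computable Ergodic Measures and One Bit of Memory}
We keep the enumerability assumption for the moment. No mixing condition or
bound on the range of dependence is imposed.

\begin{theorem}\label{th.bit}
{\sc One-Bit Identification.}
For every list of ergodic measures there is a one-bit learner, whose index is
a position in that list, with the following property. On every sequence
typical for a listed measure $\mu$, the index converges to the least
uncancelled $k$ with $\mu_k=\mu$. The $n$th update takes time polynomial in
$\log n$.
\end{theorem}

The idea is to let the listed measures challenge one another on a timetable
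that does not depend on the data. A challenge looks for patterns that are
likely to turn up under the challenger and unlikely under the current
conjecture. The bit records whether the present pattern has matched so far.
Eventually the true measure wins every challenge in which it takes part.

\subsection{Markov chains}
As in \cite{VC17}, describe an irreducible positive recurrent chain by an
algorithm for its transition probabilities and its stationary distribution.

\begin{corollary}
For every c.e.\ or co-c.e.\ set of such algorithms, a one-bit learner almost
surely identifies the chain from one run, started in any state.
\end{corollary}
Indeed, the stationary law $\mu$ of the chain is computable and ergodic, and
it determines the transition probabilities $\mu(ab)/\mu(a)$. Every state has
positive stationary probability, so a run from any state is almost surely
typical for $\mu$.

\subsection{What cannot be removed}
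\begin{theorem}\label{th.opt}
{\sc Optimality.}
\begin{enumerate}
\item[(i)] If the bit is deleted from Definition~\ref{def.bit}, no learner,
even a seeded one, identifies each coin of rational bias with probability
greater than $1/2$.
\item[(ii)] The same holds for unseeded learners with any fixed number of bits
whose rule does not depend on $n$.
\item[(iii)] There are two computable nonstationary measures that some learner
identifies almost surely, but no learner with a clock, a seed and a fixed
number of bits besides its index does.
\end{enumerate}
\end{theorem}

\section{The Identifiable Classes}
We now drop all assumptions about how the class is presented.

\begin{theorem}\label{th.erg}
{\sc Identifiable Ergodic Classes.}
For every class $\C$ of computable ergodic measures the following are
equivalent.
\begin{enumerate}
\item[(a)] Some learner identifies each $\mu\in\C$ with $\mu$-probability
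greater than $1/2$.
\item[(b)] Some lower semicomputable statistic $F$ satisfies
\[
\mu\{X: K(\mu)\le F(X)<\infty\}>1/2\qquad\mbox{for all }\mu\in\C .
\]
\item[(c)] Some learner identifies each $\mu\in\C$ on every sequence typical
for $\mu$.
\item[(d)] Some seeded one-bit learner identifies each $\mu\in\C$ almost
surely.
\end{enumerate}
\end{theorem}

The intuition is that a bound on $K(\mu)$ leaves finitely many programs. Those
that give a wrong answer can be excluded by finitely many inequalities between
probabilities. Each inequality, and the bound itself, can then be monitored
with one bit. The learner never has to decide which programs halt.

\begin{example}\label{ex.mean}\rm
Let $\C$ consist of all computable ergodic $\mu$ with
$K(\mu)\le\sum_a a\mu(a)<\infty$. This is an analogue of the self-describing
functions of \cite{BB75}. By the ergodic theorem,
$F(X)=\sup_n\lceil(x_1+\cdots+x_n)/n\rceil$ satisfies (b).

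No listed class contains even the i.i.d.\ members of $\C$. Given a list,
compute $\alpha\in[0,1/2]$ by nested closed intervals, at least halving the
length at each step. At step $i$, wait until $i$ is cancelled or $e_i$ locates
the probability of the letter $0$ precisely enough for the next interval to
avoid it. Let $p_N$ give probabilities $\alpha$, $1/2-\alpha$, $1/2$ to the
letters $0$, $1$, $N$. No $p_N$ is listed. But $K(p_N)=O(\log N)$, so
$p_N\in\C$ for large $N$.
\end{example}

\subsection{I.i.d.\ drawing}
For independent data the seed is unnecessary, and the criterion need not
mention data at all.

\begin{theorem}\label{th.iid}
{\sc Identifiable I.I.D.\ Classes.}
For every class $\C$ of computable probability mass functions, conditions
(a)--(d) are also equivalent to each of the following.
\begin{enumerate}
\item[(e)] There is a computable enumeration of words $w_1,w_2,\ldots$, finite
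or infinite and with repetitions allowed, such that
\[
K(p)\le\sum_j p(w_j)<\infty\qquad\mbox{for all }p\in\C .
\]
\item[(f)] Some unseeded one-bit learner identifies each $p\in\C$ on every
sequence typical for $p$.
\end{enumerate}
\end{theorem}
Here $p(w)$ is the product of the probabilities of the letters of $w$. So (e)
asks for one effectively given power series that converges on $\C$ and bounds
the complexity. In Example~\ref{ex.mean} we enumerate each letter $a$ exactly
$a$ times.

\subsection{Data and numerical probabilities}
For ergodic sources, a sample can be less useful than access to the
probabilities themselves.

\begin{proposition}\label{prop.names}
There is a class of computable ergodic measures on three letters that fails
(a)--(d), although an algorithm that may request any $\mu(w)$ to any precision
identifies each member in the limit.
\end{proposition}

\section{Computable Measures}
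Without ergodicity one sequence can be typical for many measures. A learner
\emph{explains} $X$ if it identifies on $X$ some measure for which $X$ is
typical. This is EX-success in \cite{BFMS18} and weak EX-learning in
\cite{BFS18}. Let $s(X)$ be the least integer $b$ such that some computable
$\mu$ has both $K(\mu)\le b$ and $d_\mu(X)\le b$. If there is none, put
$s(X)=\infty$.

\begin{theorem}\label{th.gen}
{\sc Explainable Sequences.}
Let $S$ be any set of sequences, for instance those typical for the members of
a class of computable measures. Some learner explains every $X\in S$ if and
only if some lower semicomputable statistic $F$ satisfies
\[
s(X)\le F(X)<\infty\qquad\mbox{for all }X\in S .
\]
The learner is obtained effectively from $F$.
\end{theorem}

The learner keeps the short programs whose observed deficiency is small. Its
conjecture takes each conditional distribution from whichever of them answers
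first. The programs may describe different measures and the fastest may change
infinitely often. The point of the proof is that such switching preserves
typicality.

\begin{example}\rm
For a listed class, the minimum of
$\max\{i,|e_i|,\lceil d_{\mu_i}(X)\rceil\}$ over uncancelled $i$ is a suitable
$F$. This is essentially the device in Theorem~2 of \cite{VC17}. For another
example, take $F$ constant. Kraft's inequality gives
$\mu\{d_\mu>b\}\le2^{-b}$. Hence a single algorithm, given any $b\ge K(\mu)$,
explains the data with probability at least $1-2^{-b}$, whatever the
computable source $\mu$.
\end{example}

Theorem~2 of \cite{VC17} also places the explanation inside the given class,
which Theorem~\ref{th.gen} does not. With that requirement learnability is not
inherited by subclasses \cite[Proposition~1.5]{BFS18}, so no condition of the
present form could characterize it.

\section{Prediction}
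For i.i.d.\ data the identified program gives the exact distribution of the
next letter. A one-bit learner therefore eventually predicts as well as
someone who knows the source. For a Markov chain it needs the current letter
too. For a general ergodic source it ends with an exact program, but the
conditional probabilities may depend on a past that it has not kept. Our
memory bound concerns finding the model, and using the model may cost more.

\section{Conclusion}
A class of computable ergodic sources can be identified exactly when the data
yield an upper bound on the complexity of the source. For arbitrary sources
the bound must cover the deficiency as well. In the ergodic case, one bit
besides the conjecture achieves all that unlimited memory does.

The last statement uses a random seed, except for listed classes and i.i.d.\
classes. We do not know whether the seed can always be removed. Our one-bit
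learners also ignore most of their input, and we claim no useful bound on the
number of observations they need.

\appendix
\subsection{Computability}\label{app.comp}
Programs are binary strings for a fixed optimal prefix machine. A program $e$
computes a partial map from pairs $(w,t)$, with $w$ a word and $t\in\N$, to
rationals in $[0,1]$. An output $q$ is a \emph{claim} that
$\mu(w)\in[q-2^{-t},q+2^{-t}]$. Thus $e$ is a halting algorithm for $\mu$ if
it is total and all its claims are true. Two claims are \emph{incompatible} if
they give disjoint intervals for the same word.

Being a halting algorithm for some measure is a $\Pi^0_2$ property. It says
that all outputs exist, no two claims are incompatible, the limiting value of
the empty word is $1$, and the limiting values satisfy
$\mu(w)=\sum_a\mu(wa)$.

A set is \emph{effectively open} if it equals $[U]$ for a c.e.\ set $U$ of
nonempty words. A function $F$ with values in $\N\cup\{\infty\}$ is a lower
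semicomputable statistic exactly when the sets $\{F>b\}$ are effectively open
uniformly in $b$.

\subsection{Measures and Typicality}\label{app.typ}
Typicality is equivalent to passing all Martin-L\"of tests \cite{LV08,DH10}.
Let $X$ be typical for a computable $\mu$. We use three known facts.
\begin{enumerate}
\item[(T1)] If the sets $A_m$ are uniformly effectively open and
$\sum_m\mu(A_m)<\infty$, then $X$ lies in only finitely many of them. This is
Solovay's criterion \cite{DH10}.
\item[(T2)] Let $\nu$ be computable. Then $\nu(X_{1:n})/\mu(X_{1:n})$ is
bounded above, because the sets where this ratio ever exceeds $2^k$ form a
Martin-L\"of test. If the ratio is also bounded away from $0$, then $X$ is
typical for $\nu$, by the definition of deficiency.
\item[(T3)] If $\mu$ is ergodic and $V$ is effectively open, then
$n^{-1}\#\{t<n:T^tX\in V\}\to\mu(V)$.
\end{enumerate}
Fact (T3) is \cite[Theorem~8]{BDHMS12}, found independently in \cite{FGMN12}.
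It is stated there for computable measures on binary sequences and computable,
almost everywhere defined, measure-preserving ergodic maps. Coding the letter
$a$ by $1^a0$ gives our version.

\subsection{Proofs of the Theorems}\label{app.proofs}
A \emph{slot} is a nonempty word $v$ with an offset $t$. It occupies positions
$t+1,\ldots,t+|v|$, and it is \emph{matched} if $T^tX\in[v]$. A \emph{trial}
is a finite sequence of slots, and \emph{succeeds} if all are matched. A
\emph{round} is a finite sequence of trials whose slots, taken in order,
occupy disjoint increasing intervals. The round \emph{rings} if some trial
succeeds, and is \emph{silent} otherwise.

Given a timetable of rounds, one bit detects every successful trial. Set the
bit when the trial starts, clear it at any mismatch, and inspect it at the
last letter. Our learners change their index at that moment, so nothing has to
be carried from one trial to the next.

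Let $U$ be a finite prefix-free set of nonempty words, let $r\in(0,1)$ be
rational, and let $m\ge1$. We define a \emph{random round} with parameters
$U,r,m$. Pad $U$ to $D\ge1$ entries, with $D$ a power of two, using copies of
a blank letter that never matches. Let $\ell$ be the greatest length of an
entry. Take $D^m\lceil r^{-m}\rceil$ trials of $m$ slots each. Fix powers of
two $N_1,N_2,\ldots$ with $N_{h+1}\ge2N_h+\ell$. The $h$th slot receives a
uniformly random entry and a uniformly random offset in $[N_h,2N_h)$, all
choices being independent. Put
\[
f_N(A,X)=N^{-1}\#\{t\in[N,2N):T^tX\in A\}.
\]
For ergodic $\mu$ and Borel $A$, Birkhoff's theorem gives
$f_N(A,X)\to\mu(A)$ almost surely.

\begin{lemma}\label{lem.round}
Fix $X$ and $\rho>0$. If $f_{N_h}([U],X)\le\rho$ for every slot $h$, the
random round rings with probability at most $2(\rho/r)^m$. If
$f_{N_h}([U],X)\ge\rho$ for every slot $h$, it is silent with probability at
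most $(r/\rho)^m$.
\end{lemma}
\begin{pf}
With $X$ fixed, the slots are matched independently. Since $U$ is prefix-free,
slot $h$ is matched with probability $f_{N_h}([U],X)/D$. In the first case the
union bound gives $D^m\lceil r^{-m}\rceil(\rho/D)^m\le2(\rho/r)^m$. In the
second, silence has probability at most
\[
\big(1-(\rho/D)^m\big)^{D^m\lceil r^{-m}\rceil}
\le\exp\big(-(\rho/r)^m\big)\le(r/\rho)^m .
\]
\end{pf}

\begin{lemma}\label{lem.sep}
For ergodic $\mu\ne\nu$ and $\epsilon>0$ there is a fixed round with
$\mu(\mbox{rings})+\nu(\mbox{silent})<\epsilon$.
\end{lemma}
\begin{pf}
The probabilities of the words of each length sum to one, so $\mu(w)<\nu(w)$
for some $w$. Choose rationals with $\mu(w)<\rho<r<\rho'<\nu(w)$, and choose
$m$ with $2(\rho/r)^m+(r/\rho')^m<\epsilon/2$. Take $N_1$ so large that
\[
\mu\{\exists N\ge N_1:f_N([w],X)>\rho\}
+\nu\{\exists N\ge N_1:f_N([w],X)<\rho'\}<\epsilon/2 .
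\]
By Lemma~\ref{lem.round} and Fubini's theorem, the average of
$\mu(\mbox{rings})+\nu(\mbox{silent})$ over the random round with parameters
$\{w\},r,m$ is below $\epsilon$. So some outcome has the required property.
\end{pf}

\begin{pf}[ of Theorem~\ref{th.bit}]
Call position $j$ \emph{admitted} if, for every $i<j$, either $i$ is cancelled
or $e_i$ and $e_j$ make incompatible claims. Admission is a c.e.\ property.
Distinct admitted uncancelled positions describe distinct measures. The least
uncancelled position $k$ of the source $\mu$ is admitted. Let $A_m$ consist of
$1$ and the positions $j\le m$ seen to be admitted within $m$ steps.

The timetable has stages $m=1,2,\ldots$. In stage $m$, each $j\in A_m$ in turn
challenges all $i\in A_m\setminus\{j\}$. To prepare the challenge of $i$ by
$j$, search in parallel until one of the following is found.
\begin{enumerate}
\item Position $j$ is cancelled. The challenge is omitted.
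\item Position $i$ is cancelled. The challenge is a single time step, at which
the index, if it is $i$, becomes $j$.
\item A round is found for which the claims of $e_i$ give silence probability
above $1-2^{-m}$, and those of $e_j$ give ringing probability above
$1-2^{-m}$. The challenge is this round. At the end of a successful trial the
index, if it is $i$, becomes $j$.
\end{enumerate}
In case 3, each event is a decidable union of cylinders of one length. We
search for finitely many of them whose claimed lower bounds sum to more than
$1-2^{-m}$. If neither position is ever cancelled, this search ends by
Lemma~\ref{lem.sep}. So every challenge is prepared in finite time. Shift the
challenges to successive disjoint time intervals. By stationarity the
probabilities are unchanged. The timetable is computable and independent of
the data, so we have a one-bit learner. During stage $m$ its index lies in
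$A_m$.

Let $B_m$ be the event that in stage $m$ some round with challenger $k$ is
silent, or some round challenging $k$ rings. The claims of $e_k$ are true, so
$\mu(B_m)\le2m2^{-m}$. By (T1), a typical $X$ lies in only finitely many
$B_m$. Suppose $k\in A_m$ and $X\notin B_m$. A challenge by $k$ never falls
under case 1. Hence the index equals $k$ after the turn of $k$. A challenge of
$k$ never falls under case 2. Hence the index cannot leave $k$ during this
stage. This holds for all large $m$, which proves convergence.

For the time bound, let one machine write out the challenges in order. If it
finishes writing a challenge at its step $u$, start that challenge at the
first time after both $2^u$ and the end of the previous challenge. At time $n$
the learner simulates $\lceil\log n\rceil$ steps of this machine. This reveals
all challenges that have started. It remains to do arithmetic on numbers of
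$O(\log n)$ bits and to compare $x_n$ with one such number.
\end{pf}

\begin{pf}[ of Theorem~\ref{th.opt}]
(i) and (ii). Call a run \emph{frozen} at time $n$ if, with the given seed, no
binary continuation of $X_{1:n}$ ever changes the index. We first show that,
for the fair coin, almost every run with a convergent index is eventually
frozen.

In (i), fix the seed and an index $i$. If at infinitely many times some binary
letter would move the index away from $i$, then convergence to $i$ has
probability $0$. Otherwise every run converging to $i$ is eventually frozen.
In (ii), the learner's states form a time-homogeneous Markov chain. A run with
a convergent index visits some state infinitely often. Almost surely it then
visits infinitely often every state reachable from that one. So all these
states have the final index, and the run is frozen.

Suppose the fair coin is identified with probability above $1/2$. Then for
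some $n$, with probability above $1/2$, the run is frozen at time $n$ on an
algorithm for the fair coin. This event depends only on $X_{1:n}$ and the
seed, so its probability is a polynomial in the bias. It still exceeds $1/2$
at a nearby rational bias, where it is an event of failure.

(iii) For $c\in\{0,1\}$ let $\mu_c$ produce independent blocks of two letters.
In block $j$, the first letter codes a uniformly random $y\in\{0,1\}^{4^j}$.
The second codes a uniformly random position $t$ of $y$ and a bit $z$, which
is $y_t\oplus c$ flipped independently with probability $1/3$. The frequency
of $z=y_t$ reveals $c$ almost surely.

Suppose a learner with a fixed number of bits identifies both measures almost
surely, and fix a seed for which it does. By L\'evy's zero-one law there is an
index $i$ for $\mu_0$ with the following property. For arbitrarily large $J$
there is a word $x$ of $J$ blocks, with $\mu_0(x)>0$, after which the index is
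$i$ and remains so with conditional $\mu_0$-probability above $1/2$. From then
on, merge all states with another index into one absorbing state. The
resulting number $M$ of states does not depend on $J$.

Fix the state at the start of a block $j>J$, and let $\sigma$ be the state
after $y$. The bits of $y$ are independent, so the mutual informations, in
nats, satisfy $\sum_tI(y_t;\sigma)\le\ln M$. By Pinsker's and Jensen's
inequalities, replacing $y_t$ by an independent fair bit changes the law of
$(\sigma,t,y_t)$ by at most $2^{-j}\sqrt{(\ln M)/2}$ in total variation. After
this replacement the law of $(\sigma,t,z)$ does not depend on $c$. So the two
laws of the state at the end of the block differ by at most
$2^{-j}\sqrt{2\ln M}$.

Coupling block by block, the states at all later block ends agree except with
probability at most $2^{-J}\sqrt{2\ln M}$. This is below $1/2$ for large $J$.
Since $\mu_1(x)>0$, the index converges to $i$ with positive
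$\mu_1$-probability, a contradiction.
\end{pf}

For Theorems~\ref{th.erg} and~\ref{th.iid}, a \emph{condition} is a pair
$(V,r)$, where $V$ is an effectively open set given by an index and
$r\in(0,1)$ is rational. A measure satisfies it \emph{weakly} if
$\mu(V)\le r$, and \emph{strictly} if $\mu(V)<r$. A \emph{certificate} is a
program together with finitely many conditions.

\begin{lemma}\label{lem.cert}
Under (b) there is a c.e.\ set of certificates such that, for each $\mu\in\C$:
\begin{enumerate}
\item[(i)] if $\mu$ weakly satisfies all conditions of a certificate, its
program is a halting algorithm for $\mu$;
\item[(ii)] $\mu$ strictly satisfies all conditions of some certificate.
\end{enumerate}
\end{lemma}
\begin{pf}
Let $E_b$ be the set of programs of length at most $b$. Form a certificate for
each $b$, each $G\subseteq E_b$, and each choice of conditions as follows.
\begin{itemize}
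\item Include $(\{F>b\},1/2)$.
\item For each $e\in E_b\setminus G$, select a claim $\mu(w)\in[y,z]$ made by
$e$. Include either $([w],r)$ with $r<y$, or $(\N^\infty\setminus[w],r)$ with
$r<1-z$.
\item Include $(V_G,1/2)$. Here $V_G$ is the whole space if two claims made by
members of $G$ are incompatible, and is empty otherwise.
\end{itemize}
All these sets are uniformly effectively open, and the choices can be
enumerated. On input $(w,t)$, the program of the certificate runs the members
of $G$ in parallel and returns the first answer.

(i) The set $\{F\le b\}$ has measure at least $1/2$, so it meets the event in
(b). Hence $K(\mu)\le b$, and $E_b$ contains a halting algorithm $e^*$ for
$\mu$. Every member of $E_b\setminus G$ has made a false claim, so $e^*\in G$.
The certificate's program is therefore total. Since $V_G$ is empty, every
interval claimed by a member of $G$ for a word $w$ meets all intervals claimed
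by $e^*$ for $w$. Being closed, it contains $\mu(w)$.

(ii) Choose $b$ with $\mu\{F\le b\}>1/2$, and let $G$ consist of the members of
$E_b$ that make no false claim. Then $V_G$ is empty. Every other member of
$E_b$ makes a claim with $\mu(w)<y<1$ or $1-\mu(w)<1-z<1$. Choose $r$ strictly
inside the corresponding gap.
\end{pf}

Write these certificates in a computable sequence in which each occurs
infinitely often. Suppose every condition raises \emph{alarms} at certain
times, independently of which certificate is held. The \emph{certificate
learner} conjectures the program of its current certificate. It moves to the
next certificate whenever a condition of the current one raises an alarm.

\begin{lemma}\label{lem.alarm}
Let $\mu\in\C$. Suppose that in a given run each condition $(V,r)$ raises
finitely many alarms if $\mu(V)<r$, and infinitely many if $\mu(V)>r$. Then
the learner's position converges, and it identifies $\mu$.
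\end{lemma}
\begin{pf}
The conditions of the certificate in Lemma~\ref{lem.cert}(ii) raise no alarm
after some time. From then on the learner cannot pass a copy of it. So the
position converges. The conditions of the final certificate raise only
finitely many alarms, so they are weakly satisfied. Now apply
Lemma~\ref{lem.cert}(i).
\end{pf}

\begin{pf}[ of Theorem~\ref{th.erg}]
Clearly (c) implies (a). For (a)$\Rightarrow$(b), let $F(X)$ be the supremum
of the lengths of the conjectures on $X$.

(d)$\Rightarrow$(b). Let $L(X,\omega)$ be this supremum with seed $\omega$.
Let $F(X)$ be the least $b$ with $\Pr_\omega(L(X,\omega)>b)\le1/2$, or
$\infty$ if there is none. The sets $\{F>b\}$ are uniformly effectively open.
For almost every $X$ we have $K(\mu)\le L(X,\omega)<\infty$ for almost every
$\omega$. For such $X$, $K(\mu)\le F(X)<\infty$.

(b)$\Rightarrow$(c). For a condition $(V,r)$, let $g_n$ be the fraction of the
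offsets $t<n$ for which some word enumerated for $V$ within $n$ steps is a
prefix of $x_{t+1}\ldots x_n$. Raise an alarm at time $n$ if $g_n>r$. Let $X$
be typical for $\mu$. By (T3), $\limsup g_n\le\mu(V)$. Applying (T3) to each
finite part of the enumeration gives $\liminf g_n\ge\mu(V)$. So
Lemma~\ref{lem.alarm} applies.

(b)$\Rightarrow$(d). Number all conditions as $(V_k,r_k)$, $k\ge1$. Let
$U_{k,m}$ consist of the prefix-minimal words among those enumerated for $V_k$
within $m$ steps. The sets $[U_{k,m}]$ increase to $V_k$. For $m=1,2,\ldots$
and $k=1,\ldots,m$, lay out successive random rounds with parameters
$U_{k,m},r_k,m$. Choose their numbers $N_h$ computably, and read their random
choices from fixed disjoint parts of the seed. Each successful trial raises an
alarm for the condition of its round. The timetable is computable from the
seed, so the certificate learner is a seeded one-bit learner.

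For almost every $X$ we have $f_N(A,X)\to\mu(A)$ simultaneously for all the
sets $A=V_k$ and $A=[U_{k,m}]$. Fix such an $X$ and fix $k$. The numbers $N_h$
of round $(k,m)$ tend to infinity with $m$.

If $\mu(V_k)<r_k$, choose $\rho$ strictly between them. Since
$[U_{k,m}]\subseteq V_k$, the first bound of Lemma~\ref{lem.round} applies for
all large $m$. If $\mu(V_k)>r_k$, choose $m_0$ and $\rho$ with
$\mu([U_{k,m_0}])>\rho>r_k$. Since $[U_{k,m}]\supseteq[U_{k,m_0}]$ for
$m\ge m_0$, the second bound applies for all large $m$. Both bounds are
summable in $m$. By the Borel--Cantelli lemma, the hypothesis of
Lemma~\ref{lem.alarm} holds for almost every seed. Fubini's theorem gives (d).
\end{pf}

\begin{pf}[ of Theorem~\ref{th.iid}]
Clearly (f) implies (c).

(b)$\Rightarrow$(f). Replace the random round $(k,m)$ by a fixed round with
adjacent slots, in which each $m$-tuple of words of $U_{k,m}$ forms
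$\lceil r_k^{-m}\rceil$ trials. Separate the rounds by an idle step. Under $p$
the trials are independent, and their success probabilities sum to
\[
\lambda_m=\lceil r_k^{-m}\rceil\,p([U_{k,m}])^m .
\]
The round rings with probability at most $\lambda_m$, which is summable if
$p(V_k)<r_k$. It is silent with probability at most $e^{-\lambda_m}$, which is
summable if $p(V_k)>r_k$. By (T1), Lemma~\ref{lem.alarm} applies on every
typical sequence.

(c)$\Rightarrow$(e). Let $W_b$ be the set of nonempty words on which the
learner conjectures a program longer than $b$ for the first time. These sets
are uniformly decidable and prefix-free. For $p\in\C$ put $q_b=p([W_b])$. Then
$q_b=1$ for $b<K(p)$, and $q_b\to0$ as $b\to\infty$. For every $b\ge0$ and
every $(b+1)$-tuple from $W_b$, enumerate the concatenation of the tuple. The
sum in (e) equals $\sum_{b\ge0}q_b^{\,b+1}$, which is finite and at least
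$K(p)$.

(e)$\Rightarrow$(b). For $a<n$, let $p_n(a)$ be the relative frequency of $a$
in $X_{1:n^3}$ minus $1/n$, or $0$ if this is negative. For $a\ge n$ put
$p_n(a)=0$. Extend $p_n$ to words by multiplication. By Hoeffding's
inequality, the probability that $p_n(a)>p(a)$ for some $a$ is at most
$ne^{-2n}$. So almost surely $p_n\le p$ for all large $n$. Also $p_n\to p$
pointwise almost surely.

Let $\Phi_n$ be the sum of $p_n(w_j)$ over the words enumerated within $n$
steps. Almost surely $\Phi_n\to\sum_jp(w_j)$, by dominated convergence. Hence
$F=\sup_n\lceil\Phi_n\rceil$ satisfies $K(p)\le F<\infty$ almost surely.
\end{pf}

\begin{pf}[ of Proposition~\ref{prop.names}]
For a measure on the letters $0,1,2$ with $\mu(1)>0$, put
\[
\Phi(\mu)=\frac1{\mu(1)}+\frac1{|\mu(0)-1/2|},
\]
where the second term is taken to be $0$ if $\mu(0)=1/2$. Let $\C$ consist of
those computable ergodic measures of this kind for which
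$K(\mu)\le\Phi(\mu)$.

Given the numerical probabilities, we approximate $\Phi(\mu)$ from below,
using $0$ for the second term until $\mu(0)\ne1/2$ is seen. Rounding up gives,
in the limit, an integer $b\ge K(\mu)$. The set of programs of length at most
$b$ not yet caught in a false claim then stabilizes. Running its members in
parallel gives a halting algorithm for $\mu$.

Suppose (c) holds. Then some lower semicomputable $F=\sup_nf(X_{1:n})$
satisfies $K(\mu)\le F<\infty$ almost surely for all $\mu\in\C$. We use slowly
switching sources, a standard device in impossibility proofs for ergodic
processes (see \cite{Ry19}).

Fix an integer $c\ge4$. Given numbers $\theta_t\in[-1/4,1/4]$, draw the $x_t$
independently, with probability $1/2+\theta_t$ for $0$, probability $1/c$ for
$1$, and the remainder for $2$. Our measure $\mu$ uses
$\theta_t=\sum_{j\ge1}Z^j_t/k_j$. The $Z^j$ are independent stationary Markov
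chains on $\{-1,1\}$, and $Z^j$ changes sign with probability $2^{-j}/n_j$.
Starting with $n_0=1$, we choose the integers $k_j,n_j$ inductively.

At step $j$, for $k\ge2^{j+2}n_{j-1}$, let $\nu_k^\pm$ be the law obtained from
$\theta_t=\sum_{i<j}Z^i_t/k_i\pm1/k$. These laws, and $\mu$ itself, are
factors of products of independent mixing processes, so they are ergodic. We
have $K(\nu_k^\pm)=O(\log k)$ and $\Phi(\nu_k^\pm)=c+k$, and the laws are
pairwise distinct. So for large $k$ both belong to $\C$ and have complexity
above $j$. A search therefore finds $k_j\ge2^{j+2}n_{j-1}$ and
$n_j\ge n_{j-1}$ such that
\[
A_j=\Big\{\max_{n\le n_j}f(X_{1:n})>j\Big\}
\]
has probability above $1-2^{-j}$ under both $\nu_{k_j}^+$ and $\nu_{k_j}^-$.

We have $\sum_j1/k_j\le1/4$. Omitting the chains after the $j$th changes the
law of $X_{1:n}$ by at most $n\sum_{i>j}1/k_i\le2^{-j}n/n_j$ in total
variation. Thus $\mu$ is computable uniformly in $c$, and $K(\mu)=O(\log c)$.
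Since $\mu(0)=1/2$, we have $\Phi(\mu)=c$. So $\mu\in\C$ for large $c$.

During the first $n_j$ steps $Z^j$ is constant, except with probability at
most $2^{-j}$. Hence $\mu(A_j)\ge1-3\cdot2^{-j}$ for all $j$. It follows that
$F=\infty$ almost surely under $\mu$, a contradiction.
\end{pf}

For Theorem~\ref{th.gen} we need conditional distributions that can be written
down in finite time. Put $\gamma(a)=2^{-a-1}$. A \emph{forecast} is a mass
function
\[
a\mapsto\rho(a)+\Big(1-\sum_{a'}\rho(a')\Big)\gamma(a),
\]
given by a finitely supported rational $\rho\ge0$ with sum less than $1$. It
is positive everywhere. A total computable map from words $x$ to forecasts
$\varphi(\cdot|x)$ defines a positive computable measure, also written
$\varphi$.

\begin{lemma}\label{lem.fore}
Uniformly in a program $e$ there is a partial computable map $\varphi_e$ from
words to forecasts with the following properties. If $e$ is a halting
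algorithm for $\mu$, then $\varphi_e$ is total and every sequence typical for
$\mu$ is typical for $\varphi_e$. If $e$ is not a halting algorithm for any
measure, then $\varphi_e$ is undefined on all sufficiently long words.
\end{lemma}
\begin{pf}
Write the property of being a halting algorithm as
$\forall\ell\,\exists u\,R(e,\ell,u)$ with $R$ decidable. On a word $x$ of
length $n$, first search for witnesses for all $\ell\le n$. This ensures the
last assertion.

Next, treating $e$ as an algorithm for a measure $\mu$, consider the positive
measure $\mu'=(\mu+\gamma)/2$, where $\gamma$ also denotes its i.i.d.\
measure. Search for a finite set $A_x$ of letters and rationals $\rho(a)$,
$a\in A_x$, with
\[
\mu'(A_x|x)>1-2^{-n-1},\qquad
(1-2^{-n-1})\mu'(a|x)<\rho(a)<\mu'(a|x).
\]
Put $\rho=0$ elsewhere. Output the resulting forecast, provided that
$\rho\ge0$ and its sum is less than $1$. For a halting algorithm this always
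succeeds.

If $X$ is typical for $\mu$, it is typical for $\mu'$. By (T1),
$x_{n+1}\in A_{X_{1:n}}$ for all but finitely many $n$. All forecasts are
positive and $\prod_n(1-2^{-n-1})>0$. Hence
$\varphi_e(X_{1:n})/\mu'(X_{1:n})$ is bounded away from $0$, and (T2) applies.
\end{pf}

For a finite set $G$ of programs, let $\nu_G(\cdot|x)$ be the first forecast
returned in a fixed parallel simulation of the $\varphi_e(\cdot|x)$, $e\in G$.

\begin{lemma}\label{lem.switch}
Suppose $G$ contains a halting algorithm, and $X$ is typical for the measure
of every halting algorithm in $G$. Then $\nu_G$ is a computable measure and
$X$ is typical for it.
\end{lemma}
\begin{pf}
Let $\psi_0,\ldots,\psi_{h-1}$ be the measures $\varphi_e$ of the halting
algorithms in $G$. Since $h\ge1$, the map $\nu_G$ is total. By
Lemma~\ref{lem.fore}, $X$ is typical for each $\psi_i$. Also there is an $n_0$
such that the other members of $G$ give no forecast on words of length at
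least $n_0$. On those words $\nu_G(\cdot|x)=\psi_{j(x)}(\cdot|x)$ for a
computable function $j$.

Define computable measures $\nu_0,\ldots,\nu_{h-1}$ by rotating this choice.
The measure $\nu_i$ follows $\nu_G$ on words shorter than $n_0$, and uses
$\psi_{(j(x)+i)\bmod h}(\cdot|x)$ on all other words $x$. Thus $\nu_0=\nu_G$.
From length $n_0$ on, each $\psi_i$ is used by exactly one of these measures
at every step. So there is a constant $c>0$ with
\[
\prod_{i=0}^{h-1}\frac{\nu_i(X_{1:n})}{\psi_i(X_{1:n})}=c
\qquad\mbox{for all }n\ge n_0 .
\]
By (T2) every factor is bounded above. Hence the factor with $i=0$ is bounded
away from $0$. By (T2) again, $X$ is typical for $\nu_0$.
\end{pf}

\begin{pf}[ of Theorem~\ref{th.gen}]
Prefix complexity is upper semicomputable. So we can compute natural numbers
$d(e,X_{1:n})$, for all programs $e$, that are nondecreasing in $n$ and tend
to $\max\{0,\lceil d_\mu(X)\rceil\}$ whenever $e$ is a halting algorithm for
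$\mu$.

Given a learner with conjectures $e_n$ on $X_{1:n}$, put
\[
F(X)=\sup_n\max\{|e_n|,d(e_n,X_{1:n})\}.
\]
If the learner explains $X$, then $F(X)$ is finite and at least $s(X)$. (That
a learner can track the deficiency of its conjecture was observed in
\cite{BS17}.)

Conversely, let $F=\sup_nf(X_{1:n})$ be given. At time $n$ put
\[
b_n=\max_{\ell\le n}f(X_{1:\ell}),\qquad
G_n=\{e:|e|\le b_n,\ d(e,X_{1:n})\le b_n\},
\]
and conjecture a program for $\nu_{G_n}$ that depends only on $G_n$.

Suppose $s(X)\le F(X)<\infty$. Eventually $b_n=F(X)$. From then on the finite
sets $G_n$ decrease, so they stabilize at some $G$. Since $s(X)\le F(X)$, the
set $G$ contains a halting algorithm. The measure $\mu$ of every halting
algorithm in $G$ has $d_\mu(X)\le F(X)<\infty$. By Lemma~\ref{lem.switch}, the
learner explains $X$.
\end{pf}

\end{document}
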